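# Subwindow covariance estimation for Lipschitz-Killing curvatures of planar Gaussian excursion sets: asymptotic normality and optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary isotropic Gaussian field on $\mathbb R^2$ with $C^3$ paths, unknown mean and variance, and covariance $O(\|t\|^{-\gamma})$, $\gamma>2$. In this setting Di Bernardino and Duval obtained the consistency of a subwindow estimator of the asymptotic variance of the excursion area. They conjectured the same for the Euler characteristic under stronger assumptions. Without these additional assumptions, we treat the joint covariance matrix of the three Lipschitz-Killing (LK) curvatures at finitely many levels. We bound the quadratic risk of the subwindow estimator. We also show that it is asymptotically normal around the covariance matrix of one subwindow, whenever the number and the size of the subwindows diverge. A variant, with subwindows tuned to $\gamma$, converges at rate $N^{-(\gamma-2)/(\gamma-1)}$ on a window of area $N^2$, and this rate is minimax over a class of such fields. A non-degenerate studentized joint central limit theorem for the three curvatures follows.

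**Key words:** Excursion sets, Euler characteristic, Variance estimation, Minimax rate

**AMS Classification:** 62M40, 62G20, 60G60

## 1 Introduction

The area, the half perimeter and the Euler characteristic summarize the geometry of a binary image. When the image is an excursion set of a Gaussian field, Di Bernardino and Duval (2022), abbreviated DD below, use these LK curvatures for inference without knowing the location and the scale of the field. Each curvature satisfies a central limit theorem; see Bulinski et al. (2012), Estrade and León (2016), Müller (2017) and Kratz and Vadlamani (2018). The limit variances depend on the whole covariance function, so they must be estimated from the image.

**Earlier work on variance estimation** A natural estimator is the empirical variance over subwindows, which goes back to Carlstein (1986). For lattice fields, Nordman and Lahiri (2004) compute its bias and variance under strong mixing and with more than ten moments. For the excursion area, Bulinski et al. (2012), following Pantle et al. (2010), prove consistency under a condition on fourth-order cumulants. Theorem 3.1 of DD replaces this condition by polynomial decay of the covariance. It concerns the area only and gives no rate. The Euler characteristic is the subject of their Conjectures 3.1 and 3.2, where decay of four derivatives of the covariance is also assumed.

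**Earlier work on higher moments** One obstacle is the fourth moment of the Euler characteristic. Bounding it by the number of critical points and applying Gass and Stecconi (2023) requires $C^5$ paths. The fourth-order asymptotics of Ancona et al. (2025) for critical points allow slower decay than ours, but require $C^8$ paths. The closest recent work is McAuley (2026). He proves a central limit theorem for the Euler characteristic of $C^4$ fields under an integrability condition on the covariance. His sharp bound on the fourth centered moment assumes, in the plane, $C^\infty$ paths and a decay exponent larger than $6$. Cheng et al. (2026) obtain Berry-Esseen bounds for functionals of the unbounded excursion component. These results concern the functionals themselves rather than estimators of their variance.

**Contributions** We assume only that the stationary isotropic Gaussian field has $C^3$ paths and a covariance decaying with an exponent $\gamma>2$. This includes analytic fields, which are not strongly mixing. Theorem 3.1 gives a risk bound and a central limit theorem for the subwindow estimator of the full covariance matrix of the three curvatures. In particular it yields the consistency conjectured in DD. Theorem 3.2 identifies the minimax rate.

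We also prove that the three curvatures are jointly asymptotically normal, a question recorded as open by Azaïs et al. (2025), and that the limit matrix is positive definite at all levels. The latter answers Remark 5 of DD under the present assumptions.

**Outline of the paper** The rest of this section fixes the setting. Section 2 describes the joint behavior of the LK estimators. Section 3 contains the main theorems and their statistical consequences, and Section 4 discusses their limitations. Technical proofs are in Appendix A.

### 1.1 Definitions and assumptions

We write $\langle t\rangle=1+\|t\|$, $|V|$ for the area of $V$, $|\partial V|_1$ for its perimeter and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. The norm $\|x\|_{C^3(D)}$ is the supremum over $D$ of the operator norms of the derivatives of $x$ of orders $0$ to $3$. Rectangles are closed and parallel to the axes.

**(A0)** $X$ is a stationary isotropic Gaussian field on $\mathbb R^2$, with mean $\mu$, variance $\sigma^2>0$ and almost surely $C^3$ paths.

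**(A1)** Its covariance function satisfies $|r(t)|\le A\langle t\rangle^{-\gamma}$ for some $\gamma>2$ and $A>0$.

These are the assumptions of Theorem 3.1 of DD, with a multiplicative constant allowed in (A1). Let $\mathcal G(\gamma,A)$ be the class of fields satisfying (A0), (A1),
$$\sigma^2\ge 1/A\qquad\text{and}\qquad \mathbb E\|X-\mu\|_{C^3([0,1]^2)}\le A .$$
Every field satisfying (A0) and (A1) belongs to such a class.

We fix levels $u_1<\dots<u_J$ and a rectangle $T=[0,t_1]\times[0,t_2]$ of unit area, and observe the excursion sets in $T^{(N)}=NT$. The constants $c,C>0$ depend on $\gamma,A,J,T$ and on the exponents in use. They do not depend on the levels or on $X\in\mathcal G(\gamma,A)$.

### 1.2 Lipschitz-Killing curvatures and edge corrections

Let $\mathcal L_0,\mathcal L_1,\mathcal L_2$, evaluated at $(X,u,V)$, be the Euler characteristic, the half perimeter and the area of $V\cap\{X\ge u\}$. They are additive, with the convention that $\mathcal L_1$ of a segment is its length.

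Put $s_u=(u-\mu)/\sigma$ and $w=\operatorname{Var}(\partial_1X(0))/\sigma^2$, and let $\psi$ be the standard Gaussian tail function. The LK densities are
$$C_0^*(X,u)=\frac{w\,s_u}{(2\pi)^{3/2}}e^{-s_u^2/2},\qquad C_1^*(X,u)=\frac{\sqrt w}{4}e^{-s_u^2/2},\qquad C_2^*(X,u)=\psi(s_u).\tag{1}$$
For a rectangle $V$ and $\varrho=|\partial V|_1/|V|$, they have the unbiased estimators (Biermé et al., 2019; DD, Remark 1)
$$\widehat C_{2,V}=\frac{\mathcal L_2}{|V|},\qquad \widehat C_{1,V}=\frac{\mathcal L_1-\frac\varrho2\mathcal L_2}{|V|},\qquad \widehat C_{0,V}=\frac{\mathcal L_0-\frac\varrho\pi\mathcal L_1+\big(\frac{\varrho^2}{2\pi}-\frac1{|V|}\big)\mathcal L_2}{|V|}.\tag{2}$$
We denote by $\mathcal L(V)$, $C^*$ and $\widehat C_V$ the vectors of $\mathbb R^{3J}$ collecting all curvatures and levels.

We also use the classical correction by the union $\partial^+V$ of the top and right sides (see Schneider and Weil, 2008):
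$$\widetilde C_V=\big(\mathcal L(V)-\mathcal L(\partial^+V)\big)/|V|.$$
The quantity $|V|\widetilde C_V$ is exactly additive when $V$ is cut along a grid.

## 2 Joint behavior of the LK estimators

For $k\in\mathbb Z^2$ let $Q_k=k+[0,1]^2$ and $\xi_k=\widetilde C_{Q_k}$. Define
$$\beta(b)=\begin{cases}b^{2-\gamma}&\text{if }2<\gamma<3,\\ b^{-1}\log(2b)&\text{if }\gamma=3,\\ b^{-1}&\text{if }\gamma>3.\end{cases}$$
From now on, all windows and subwindows have sides of length at least $1$.

**Proposition 2.1** (Limit covariance matrix). *Assume (A0) and (A1). The series $\Sigma=\sum_{k}\operatorname{Cov}(\xi_0,\xi_k)$ converges absolutely, and $\Sigma$ is positive definite. The matrix $\Sigma_b:=b^2\operatorname{Cov}(\widehat C_{bT})$ satisfies $\|\Sigma_b-\Sigma\|\le C\beta(b)$. The same bound holds with $\widetilde C$ in place of $\widehat C$.*

**Proposition 2.2** (Moments and asymptotic normality). *Assume (A0) and (A1).*

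*(i) For $2\le p<5$ and every rectangle $V$ with sides at least $1$, $\|\widehat C_V-C^*\|_p\le C|V|^{-1/2}$.*

*(ii) As $N\to\infty$, $N(\widehat C_{T^{(N)}}-C^*)$ converges in distribution to $\mathcal N(0,\Sigma)$.*

Both propositions are proved in Sections A.4 and A.5.

**Corollary 2.1.** *Assume (A0) and (A1). Let $V,V'$ be rectangles of equal area with sides at least $1$. Let $F_1,F_2$ be coordinates of $|V|\widehat C_V$, let $F_3,F_4$ be coordinates of $|V'|\widehat C_{V'}$, and let $c_1,\dots,c_4$ be the corresponding densities. Then*
$$\mathbb E[F_1F_2F_3F_4]=c_1c_2c_3c_4|V|^4+O(|V|^3).$$

*Proof.* Write $F_i=c_i|V|+(F_i-\mathbb EF_i)$ and expand. Terms with one centered factor have mean zero. Terms with $n\ge2$ centered factors are $O(|V|^{4-n/2})$ by Proposition 2.2(i). ∎

**Remark 1.** This proves Conjecture 3.1 of DD for the edge-corrected Euler characteristic (2), with no condition on $\operatorname{dist}(V,V')$. Some edge correction is necessary: the mean of $\mathcal L_0$ contains a perimeter term, which for squares generally contributes $|V|^{7/2}$.

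The order $|V|^3$ is exact. For the area at one level and squares whose distance diverges, the expansion above and (13) below give a remainder equivalent to $2\psi(s_u)^2\Sigma_{\rm area}|V|^3$. The remainder $o(|T|^3)$ in Proposition 3.1 of DD should therefore read $O(|T|^3)$.

## 3 Subwindow estimation of the covariance matrix

### 3.1 Risk bound and asymptotic normality

**Definition of the estimator** Let $M\ge2$ be an integer and $b=N/M$. Put $V_j=b\,(T+(j_1t_1,j_2t_2))$ for $j\in\mathbb Z^2$. The subwindows $V_j$, $j\in I:=\{0,\dots,M-1\}^2$, tile $T^{(N)}$. Define
$$\widehat\Sigma=\frac{b^2}{M^2-1}\sum_{j\in I}(\widehat C_{V_j}-\overline C)(\widehat C_{V_j}-\overline C)^\top,\qquad \overline C=\frac1{M^2}\sum_{j\in I}\widehat C_{V_j}.\tag{3}$$
This is the matrix version of estimator (14) of DD. We use the usual centering and include the factor $b^2=|V_j|$, without which the limit would be zero.

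**Theorem 3.1.** *Let $X$ satisfy (A0) and (A1).*

*(i) For every cutting as above, with subwindows of sides at least $1$,*
$$\|\widehat\Sigma-\Sigma_b\|_2\le \frac CM,\qquad \|\widehat\Sigma-\Sigma\|_2\le C\Big(\frac1M+\beta(b)\Big).$$

*(ii) If $M\to\infty$ and $b\to\infty$, at any relative speed, then $M(\widehat\Sigma-\Sigma_b)$ converges in distribution to a centered Gaussian symmetric matrix $\mathbb G$ with*
$$\operatorname{Cov}(\mathbb G_{ij},\mathbb G_{kl})=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.$$
*If moreover $M\beta(b)\to0$, then $\Sigma_b$ can be replaced by $\Sigma$.*

*Proof of Theorem 3.1.* Introduce the centered vectors
$$\widehat S_j=b(\widehat C_{V_j}-C^*),\qquad \widetilde S_j=b(\widetilde C_{V_j}-\mathbb E\widetilde C_{V_j}).$$
We rely on two results, established in Section A.5.

**Proposition 3.1.** *Assume (A0) and (A1), and let $S$ stand for $\widehat S$ or $\widetilde S$. For $I'\subset I$ and $e\in\{-1,0,1\}^2$,*
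$$\Big\|\sum_{j\in I'}S_j\Big\|_4\le CM,\qquad \Big\|\sum_{j\in I'}\big(S_jS_{j+e}^\top-\mathbb E[S_jS_{j+e}^\top]\big)\Big\|_2\le CM.$$
*For every other $e\in\mathbb Z^2$, $\|\operatorname{Cov}(S_0,S_e)\|\le Cb^{2-\gamma}\|e\|^{-\gamma}$.*

**Proposition 3.2.** *Assume (A0) and (A1), and let $B$ be a symmetric matrix. As $M,b\to\infty$,*
$$\frac1M\sum_{j\in I}\big(\widehat S_j^\top B\widehat S_j-\operatorname{tr}(B\Sigma_b)\big)\xrightarrow{d}\mathcal N\big(0,2\operatorname{tr}[(B\Sigma)^2]\big).$$

Let $\overline S$ be the average of the $\widehat S_j$, $j\in I$. Then
$$\widehat\Sigma=\frac{M^2}{M^2-1}\Big(\frac1{M^2}\sum_{j\in I}\widehat S_j\widehat S_j^\top-\overline S\,\overline S^\top\Big).$$
By Proposition 3.1, $\|\overline S\|_4\le C/M$ and the first term in parentheses is bounded in $L^2$. Hence
$$\widehat\Sigma-\Sigma_b=\frac1{M^2}\sum_{j\in I}\big(\widehat S_j\widehat S_j^\top-\Sigma_b\big)+O_{L^2}(M^{-2}).$$
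Part (i) follows from Propositions 3.1 and 2.1. Part (ii) follows from Proposition 3.2 by the Cramér-Wold device, since $\operatorname{Var}\operatorname{tr}(B\mathbb G)=2\operatorname{tr}[(B\Sigma)^2]$. ∎

**Discussion** As $\Sigma$ is positive definite, (ii) shows that the order $1/M$ in (i) is exact.

The proofs avoid the diagram formula. We write $X=Y+Z$, where $Y$ is a smooth short-range moving average and $Z$ is independent of $Y$. Given $Z$, we control dependence by resampling the noise of $Y$, in the manner of Wu (2005) and Beliaev et al. (2024). After averaging over $Y$, the Euler characteristic becomes Lipschitz in $Z$ for the uniform norm, so no decay of the derivatives of $r$ is needed. The same feature appears in the covariance formula of Beliaev et al. (2020). The factorization of characteristic functions follows Newman (1980), as does McAuley (2026). Finally, Lemma A.4 shows that $C^3$ paths already give the Euler characteristic moments of every order below $5$.

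### 3.2 The optimal rate

The bias bound $\beta(b)$ stops improving when $\gamma>3$, because (3) ignores the correlations between adjacent subwindows. We add them back, in the spirit of the flat-top estimators of Politis and Romano (1995). With $I_e=\{j\in I:j+e\in I\}$, let
$$\widetilde\Sigma=\sum_{e\in\{-1,0,1\}^2}\frac{b^2}{\#I_e}\sum_{j\in I_e}(\widetilde C_{V_j}-\widetilde C_{T^{(N)}})(\widetilde C_{V_{j+e}}-\widetilde C_{T^{(N)}})^\top .$$

**Theorem 3.2.** *Let $\gamma>2$.*

*(i) Uniformly over $\mathcal G(\gamma,A)$, $\|\widetilde\Sigma-\Sigma\|_2\le C(M^{-1}+b^{2-\gamma})$. For $b\asymp N^{1/(\gamma-1)}$ this is $O(N^{-(\gamma-2)/(\gamma-1)})$.*

*(ii) Let $A$ be large enough, depending on $\gamma$. Fix $u\in\mathbb R$ and $\ell\in\{0,1,2\}$, and let $\Sigma_{\ell,u}(X)$ be the asymptotic variance of the $\ell$-th curvature at level $u$. For all large $N$, every estimator $\widehat v$ based on $(X(t))_{t\in T^{(N)}}$ satisfies*
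$$\sup_{X\in\mathcal G(\gamma,A)}\mathbb E\big|\widehat v-\Sigma_{\ell,u}(X)\big|\ge c\,N^{-(\gamma-2)/(\gamma-1)}.$$

*Proof of Theorem 3.2.* By additivity, $M^{-1}\sum_{j\in I}\widetilde S_j=N(\widetilde C_{T^{(N)}}-\mathbb E\widetilde C_{T^{(N)}})$. Take covariances and let $M\to\infty$ with $b$ fixed. Propositions 2.1 and 3.1 give
$$\Sigma=\sum_{e\in\mathbb Z^2}\operatorname{Cov}(\widetilde S_0,\widetilde S_e)=\sum_{e\in\{-1,0,1\}^2}\operatorname{Cov}(\widetilde S_0,\widetilde S_e)+O(b^{2-\gamma}).$$
Since $\#I_e\ge M^2/4$, Proposition 3.1 shows that the empirical centering changes each of the nine terms of $\widetilde\Sigma$ by $O_{L^2}(M^{-2})$. It also shows that each term is within $O_{L^2}(M^{-1})$ of the corresponding covariance. This proves (i). Section A.6 contains the proof of (ii). ∎

Thus observing the whole field instead of one excursion set does not improve the minimax rate. For $\gamma<3$, the estimator (3) already attains it. The exponent is the one known for pointwise spectral density estimation; see Kartsioukas et al. (2023).

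### 3.3 Statistical implications

**Corollary 3.1.** *Assume (A0) and (A1), and let $M,b\to\infty$. Then $\widehat\Sigma$ is invertible with probability tending to one, and*
$$N\,\widehat\Sigma^{-1/2}\big(\widehat C_{T^{(N)}}-C^*\big)\xrightarrow{d}\mathcal N(0,\mathrm{Id}_{3J}).$$
*For $u\ne\mu$, consider the estimators*
$$\widehat s_u=\psi^{-1}(\widehat C_{2,T^{(N)}}),\qquad \widehat w=(2\pi)^{3/2}\,\widehat C_{0,T^{(N)}}\,e^{\widehat s_u^2/2}/\widehat s_u .$$
*They are jointly asymptotically normal at rate $N$. Their limit covariance matrix is non-degenerate and is consistently estimated by plug-in.*

*Proof.* Combine Propositions 2.1 and 2.2 with Theorem 3.1(i). For the second part use the delta method: by (1), $(C_0^*,C_2^*)\mapsto(s_u,w)$ is a local diffeomorphism where $s_u\neq0$. ∎

The two distant windows of Remark 2 of DD are therefore unnecessary. With the normalization (3), their Conjecture 3.2 also follows, by continuous mapping, at levels different from $\mu$.

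## 4 Conclusions and discussion

Under the assumptions previously used for the area, the subwindow method estimates the joint covariance of all three curvatures, with Gaussian fluctuations. After a correction for adjacent subwindows it reaches the minimax rate.

Several limitations remain. The optimal subwindow size depends on $\gamma$, and we do not propose an adaptive choice. The matrix $\widetilde\Sigma$ need not be positive semidefinite in finite samples. Pixelization is not taken into account. Lastly, Lemma A.4 is planar, and higher dimensions would require another local moment bound.

## A Proofs

In Sections A.1 to A.5, $X\in\mathcal G(\gamma,A)$ and, after shifting the levels, $\mu=0$. We put $Q_k^+=k+[-2,3]^2$. The 2-jet of a function at a point is the vector of $\mathbb R^6$ formed by its derivatives of orders $0$, $1$ and $2$.

### A.1 Preliminary results

**Lemma A.1** (Splitting the field). *One can realize $X=Y+Z$, where $Y$ and $Z$ are independent centered stationary Gaussian fields with $C^3$ paths, and the following properties hold.*

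*(i) $Y=q\star W$, where $W$ is a white noise and $q$ is a Schwartz function from a finite list depending only on $(\gamma,A)$.*

*(ii) The covariance of $Z$ satisfies $|r_Z(t)|\le C\langle t\rangle^{-\gamma}$, and $\mathbb E\|Z\|_{C^3(Q_0^+)}^p\le C$ for each $p$.*

*(iii) The 2-jet of $Y$ is non-degenerate. For $t\ne t'$ and $\delta=\min(\|t-t'\|,1)$, the vector*
$$\big(Y(t),\ \nabla Y(t),\ \delta^{-1}(\nabla Y(t')-\nabla Y(t))\big)$$
*has covariance matrix at least $c\,\mathrm{Id}$.*

*Proof.* By (A1), $X$ has a radial spectral density $f$, whose modulus of continuity is controlled by $(\gamma,A)$. Moreover $\int f\ge1/A$ and $\int\|\omega\|^2f(\omega)\,d\omega\le C$. Hence $f\ge c$ on one of finitely many fixed annuli.

For each of these annuli fix a nonzero smooth radial function $g$ supported in it, with $0\le g^2\le c$. Let $Y=q\star W$ have spectral density $g^2$, and let $Z$ be independent of $W$ with spectral density $f-g^2$. Then $Y+Z$ has the law of $X$. Writing $Z=X-Y$ gives the regularity of $Z$ and, by Gaussian concentration, (ii).

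A linear relation between distinct partial derivatives of $Y$ at finitely many points would give a nonzero exponential polynomial vanishing on the open set $\{g\neq0\}$, which is impossible. So the 2-jet and the vector in (iii) are non-degenerate. The limits of the latter vector are non-degenerate too, both as $\|t-t'\|\to\infty$ and as $t'\to t$ in a direction $e$, where the limit is $(Y,\nabla Y,\nabla^2Y\,e)$. Compactness gives the uniform bound. ∎

**Local statistics** A *piece* of $Q_k$ is a point, a closed segment or a rectangle $P\subset Q_k$, marked with a level $u_P$. Let $\chi_P(x)$ be the Euler characteristic of $P\cap\{x\ge u_P\}$. A *local statistic with weights* $a=(a_k)$ is a variable
$$S=\text{constant}+\sum_k\int\chi_P(X)\,\nu_k(dP),$$
where $a$ is finitely supported and $\nu_k$ is a signed measure on the pieces of $Q_k$, of total variation at most $a_k$.

For $E=P\cap\{X\ge u\}$, the area is $\int_P\mathbf 1_{\{X(t)\ge u\}}dt$. Crofton's formula gives $\mathcal L_1(E)=\frac12\int\chi(E\cap L)\,dL$, the integral being over lines. So the three curvatures of $E$ are local statistics with one bounded weight.

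Now cut a rectangle $V$ along the lattice lines and use inclusion-exclusion. The coordinates of $\mathcal L(V)$, $|V|\widehat C_V$ and $|V|\widetilde C_V$ are then local statistics with weights $C\mathbf 1_{\mathcal K(V)}$, where
$$\mathcal K(V)=\{k:Q_k\cap V\neq\emptyset\},\qquad \#\mathcal K(V)\le C|V|.$$
For $V=bT$, the difference between any two of these three vectors has bounded weights whose sum is $O(b)$.

**Critical points** A critical point of $x$ on $P$ is a critical point of its restriction to an open face; all vertices count. Let $\mathsf n_P(x,\varepsilon)$ be the number of those with $|x(t)-u_P|\le\varepsilon$.

Fix $z\in C^3$ and a piece $P$. Almost surely $x=Y+z$ is Morse on $P$: its critical points are non-degenerate, and are not critical for an adjacent face of higher dimension. Also, a given number is almost surely not a critical value. Both facts follow from Azaïs and Wschebor (2009, Propositions 6.5 and 6.11).

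For a Morse function and non-critical values $v<v'$, the total dimension of
$$H_*\big(P\cap\{x\ge v\},\ P\cap\{x\ge v'\}\big)$$
is at most the number of critical points with value in $[v,v']$ (Goresky and MacPherson, 1988; on a convex polygon each critical point adds at most one cell). In particular $|\chi_P(x)|\le\mathsf n_P(x,\infty)$.

The next lemma uses the interleaving argument of Cohen-Steiner et al. (2007).

**Lemma A.2.** *Let $x,y$ be Morse on $P$, with $\sup_P|x-y|\le\varepsilon$. If $u_P$ and $u_P\pm\varepsilon$ are non-critical for both, then*
$$|\chi_P(x)-\chi_P(y)|\le4\max\{\mathsf n_P(x,\varepsilon),\mathsf n_P(y,\varepsilon)\}.$$

*Proof.* Write $u=u_P$, $E=P\cap\{x\ge u\}$ and $B_v=P\cap\{y\ge v\}$. Then $B_{u+\varepsilon}\subset E\subset B_{u-\varepsilon}$. The long exact sequences of pairs give, for $i=0,1$,
$$\dim H_i(E)\ge\operatorname{rank}\big(H_i(B_{u+\varepsilon})\to H_i(B_{u-\varepsilon})\big)\ge\dim H_i(B_{u+\varepsilon})-\mathsf n_P(y,\varepsilon)\ge\dim H_i(B_u)-2\mathsf n_P(y,\varepsilon).$$
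Exchange $x$ and $y$ to conclude. ∎

Put $\Lambda_k(z)=(1+\|z\|_{C^3(Q_k^+)})^4$.

**Lemma A.3.** *Let $P$ and $P'$ be pieces of $Q_k$ and $Q_{k'}$, let $z\in C^3$ and $x=Y+z$. For $0<\varepsilon\le\infty$,*
$$\mathbb E\big[\mathsf n_P(x,\varepsilon)\,\mathsf n_{P'}(x,\infty)\big]\le C\min(\varepsilon,1)\,\big(\Lambda_k(z)+\Lambda_{k'}(z)\big).$$
*In particular $\mathbb E\,\mathsf n_P(x,\varepsilon)\le C\min(\varepsilon,1)\Lambda_k(z)$.*

*Proof.* Fix open faces $\Gamma\subset P$ and $\Gamma'\subset P'$, of dimensions $d$ and $d'$. Let $\Theta=(x(t),\nabla_\Gamma x(t),\nabla_{\Gamma'}x(t'))$. By the weighted Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4), the pairs $t\neq t'$ contribute
$$\int_{\Gamma\times\Gamma'}\int_{u_P-\varepsilon}^{u_P+\varepsilon}\mathbb E\Big[\big|\det\nabla^2_\Gamma x(t)\,\det\nabla^2_{\Gamma'}x(t')\big|\ \Big|\ \Theta=(y,0,0)\Big]\,p_\Theta(y,0,0)\,dy\,dt\,dt'.$$
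Vertices carry unit mass and empty determinants equal $1$. When $\varepsilon\ge1$, we drop the constraint on the value, the integral in $y$ and the first coordinate of $\Theta$. The estimates below are unchanged.

Let $K=1+\|x\|_{C^3(Q_k^+\cup Q_{k'}^+)}$ and $D=(\det\operatorname{Cov}\Theta)^{-1/2}$. Gaussian regression gives
$$\mathbb E[K^4\mid\Theta=\theta]\,p_\Theta(\theta)\le C\big(\Lambda_k(z)+\Lambda_{k'}(z)\big)D.$$
Indeed, the moments of the norm of the regression residual are bounded by those of $Y$. The derivatives of $\mathbb E[Y\mid\Theta=\theta]$ are bounded by $C$ times the Mahalanobis norm of $\theta-\mathbb E\Theta$, whose powers are absorbed by the density.

It remains to bound $D$ times the two determinants by $CK^4$ times a function with bounded integral. We estimate $D$ by successive conditioning, using Lemma A.1(iii).

- If $\delta=1$, or if one face is a vertex, then $D\le C$.
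- If $d+d'=3$, then $D\le C/\delta$, which is integrable over the two-dimensional face.
- If $d=d'=2$ and $\delta<1$, then $D\le C/\delta^2$. The gradient vanishes at $t$ and $t'$, so Taylor's formula gives $|\det\nabla^2x(t)|\le K^2\delta$. The singularity is again $1/\delta$.
- If $d=d'=1$ and $\delta<1$, let $v,v'$ be unit directions of the faces, with $v\cdot v'\ge0$. Write $t'-t=\tau v+hv^\perp$ and $\alpha=|h|+\|v-v'\|$. Then $D\le C/(\alpha+|\tau|)$. From $\partial_vx(t)=\partial_{v'}x(t')=0$ we get $|\tau\,\partial_v^2x(t)|\le CK(\tau^2+\alpha)$. Since also $|\partial_v^2x(t)|\le K$,
$$D\,|\partial_v^2x(t)|\le CK\Big(1+\frac{\alpha}{(\alpha+|\tau|)^2}\Big).$$
For fixed $t'$, $\alpha$ does not depend on $t\in\Gamma$. The integral over $|\tau|\le1$ is bounded uniformly in $\alpha$.

The pairs $t=t'$ are at most as numerous as the relevant critical points on $\Gamma$. These are counted by the same formula without $t'$, for which $D\le C$. The last assertion holds because $\mathsf n_P(x,\infty)\ge1$. ∎

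### A.2 Moments of the Euler characteristic

**Lemma A.4.** *For every $p<5$, $\sup_P\mathbb E|\chi_P(X)|^p\le C$.*

*Proof.* We may assume $p\ge1$.

**Step 1: two counting estimates.** Let $F$ be a random $C^3$ function on the disc $B(0,2)$, whose 2-jet has at each point a density bounded by $\bar p$. Let $\mathcal A=\{\|F\|_{C^3(B(0,2))}\le R\}$, with $R\ge1$ fixed.

For a segment $\Gamma\subset B(0,1)$, let $n_\Gamma$ be the number of zeros of $F$ on $\Gamma$. For a unit vector $v$, let $n_v$ be the number of solutions of $F=\partial_vF=0$ in $B(0,1)$ if $|\partial_v^2F|\ge1$ throughout $B(0,2)$, and let $n_v=0$ otherwise. We claim that
$$\mathbb P(\mathcal A,\ n_\Gamma\ge n)+\mathbb P(\mathcal A,\ n_v\ge n)\le C_R\,\bar p\,n^{-5},\qquad n\ge1.\tag{4}$$
Since $\mathbb P(\mathcal A)\le C_R\bar p$, we may take $n$ large.

The first estimate is the classical Rolle argument for crossings (compare Azaïs and Wschebor, 2009, Theorem 3.6). If $n_\Gamma\ge n$, three zeros lie within distance $C/n$. On an interval of length $2/n$ of the line carrying $\Gamma$, the derivative of order $i\le2$ along the line is then $O(n^{i-3})$. On $\mathcal A$, this confines the 2-jet to a set of volume $O(n^{-6})$. By Fubini's theorem and Markov's inequality, the probability is $O(\bar p\,n^{-6}\cdot n)$.

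For the second estimate, use orthonormal coordinates $(x,y)$ with $\partial_y=\partial_v$. As $F_{yy}$ has constant sign, two zeros of $F_y$ satisfy $|y-y'|\le R|x-x'|$. If $n_v\ge n$, three solutions thus have distinct abscissas within $C/n$ of one another. Call one of these abscissas $x_1$. By the implicit function theorem, the three solutions lie on a graph $y=g(x)$ along which $F_y=0$. This graph has slope at most $R$ and is defined for $|x-x_1|\le c_R$.

The function $G(x)=F(x,g(x))$ has derivatives $G'=F_x$ and $G''=F_{xx}-F_{xy}^2/F_{yy}$, and $|G'''|\le C_R$. Rolle's theorem gives $G^{(i)}=O(n^{i-3})$ for $|x-x_1|\le1/n$ and $i\le2$. Consider the strip $|x-x_1|\le n^{-1}$, $|y-g(x)|\le n^{-2}$, of area $4n^{-3}$. On it,
$$F=O(n^{-3}),\qquad F_x,F_y=O(n^{-2}),\qquad F_{xx}-F_{xy}^2/F_{yy}=O(n^{-1}),\qquad |F_{xy}|,|F_{yy}|\le R.$$
These jets form a set of volume $O(n^{-8})$. The probability is therefore $O(\bar p\,n^{-8}\cdot n^3)$, which proves (4).

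**Step 2: a dyadic subdivision.** We may assume $P\subset Q_0$. Write $u=u_P$. Counting boundary components shows that $|\chi_P(X)|$ is at most the sum of $1$, the number of zeros of $X-u$ on the edges of $P$, and the number of closed level curves in $Q_0$.

For $K\ge1$, we work on $\Omega_K=\{\|X\|_{C^3(Q_0^+)}\le K/2\}$. If $|u|>K/2$, then $|\chi_P(X)|\le1$ there. So assume $|u|\le K/2$. For a dyadic square $Q\subset Q_0$ with side $\delta$ and center $t_Q$, put
$$F_Q(s)=\frac{X(t_Q+\delta s)-u}{K\delta^3},\qquad s\in B(0,2).$$
On $\Omega_K$ its third derivative is bounded by $1$. By Lemma A.1(iii) and scaling, its 2-jet has density at most
$$\bar p=C(K\delta^3)(K\delta^2)^2(K\delta)^3=CK^6\delta^{10}.$$

Let $\mathcal V=\{e_1,e_2,(e_1+e_2)/\sqrt2\}$. Call $Q$ *flat* if
$$|F_Q(0)|\le20,\qquad\|\nabla F_Q(0)\|\le10,\qquad\max_{v\in\mathcal V}|\partial_v^2F_Q(0)|\le3.$$
The last condition implies $\|\nabla^2F_Q(0)\|\le9$. On $\Omega_K$ the square $Q_0$ is flat. Starting from it, divide every flat square into four. The expected number of flat squares of side $\delta$ is $O(K^6\delta^8)$, so the procedure stops almost surely.

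Each final square $Q$ has a flat parent, hence $\|F_Q\|_{C^3(B(0,2))}\le R$ for an absolute constant $R$. Since $Q$ is not flat, one of three cases occurs.

- The Hessian condition fails. Then $|\partial_v^2F_Q|\ge1$ on $B(0,2)$ for some $v\in\mathcal V$.
- The Hessian condition holds and the gradient condition fails. Then $\nabla F_Q$ has no zero in $B(0,1)$.
- Only the value condition fails. Then $F_Q$ has no zero in $B(0,1)$.

In the last two cases $Q$ contains no closed level curve. In the first case, each closed level curve in $Q$ has a tangent parallel to $v$, hence carries a solution of $F_Q=\partial_vF_Q=0$. A closed curve contained in no final square meets the boundary of one of them.

The number of closed curves is therefore at most $\sum_Qn_Q$, where the sum runs over all dyadic squares and
$$n_Q=\mathbf 1_{\{\|F_Q\|_{C^3(B(0,2))}\le R\}}\Big(\sum_{\Gamma}n_\Gamma+\sum_{v\in\mathcal V}n_v\Big).$$
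Here $\Gamma$ runs over the sides of $[-\frac12,\frac12]^2$, and the counts refer to $F_Q$.

**Step 3: summation.** By (4), $\mathbb E\,n_Q^p\le CK^6\delta^{10}$ for $p<5$. Minkowski's inequality yields
$$\Big\|\sum_Qn_Q\Big\|_p\le CK^{6/p}\sum_{i\ge0}2^{2i}\,2^{-10i/p}\le CK^{6/p},$$
where $p<5$ is used again. The zeros on the edges of $P$ are controlled by (4) applied to $F_{Q_0}$. Thus $\mathbb E[|\chi_P(X)|^{p}\mathbf 1_{\Omega_K}]\le CK^6$ for every $p<5$.

Finally take $p<p'<5$ and apply Hölder's inequality on each event $\Omega_{2^{i+1}}\setminus\Omega_{2^i}$:
$$\mathbb E|\chi_P(X)|^p\le C+C\sum_{i\ge0}2^{6ip/p'}\,\mathbb P(\Omega_{2^i}^c)^{1-p/p'}.$$
The series is bounded because $\|X\|_{C^3(Q_0^+)}$ has Gaussian tails. ∎

### A.3 Two covariance inequalities

We write $\mathbb E_Z$, $\operatorname{Var}_Z$ and $\operatorname{Cov}_Z$ for conditioning on $Z$. For nonnegative weights put
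$$[a,a']=\sum_{k,k'}a_ka'_{k'}\langle k-k'\rangle^{-\gamma}.$$
Since $\gamma>2$, we have $[a,a]\le C\sum_ka_k^2$ and $[a,a']\le C\sup_ka_k\sum_ka'_k$.

**Dependence through $W$** For $F=F(W,Z)$, let $\Delta_lF=F(W,Z)-F(W^{(l)},Z)$, where $W^{(l)}$ is obtained by resampling $W$ independently on $Q_l$. For a piece $P$ of $Q_k$, $p<5$ and any $\kappa>0$,
$$\|\Delta_l\chi_P(X)\|_p\le C\langle k-l\rangle^{-\kappa}.\tag{5}$$
To see this, let $\varepsilon=\langle k-l\rangle^{-\kappa'}$. Since $q$ is a Schwartz function, Sobolev's inequality gives $\mathbb E\sup_{Q_k}|\Delta_lX|\le C\varepsilon^2$. Markov's inequality and Lemmas A.2 and A.3 then give $\mathbb P(\Delta_l\chi_P(X)\ne0)\le C\varepsilon$. For $\kappa'$ large, Hölder's inequality and Lemma A.4 yield (5).

Enumerate $\mathbb Z^2$ and reveal the noise one square at a time. Then $F-\mathbb E_ZF$ is a sum of martingale differences, the $l$-th being a conditional expectation of $\Delta_lF$. Burkholder's inequality and conditional orthogonality give, for $p\ge2$,
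$$\|F-\mathbb E_ZF\|_p^2\le C\sum_l\|\Delta_lF\|_p^2,\qquad\|\operatorname{Cov}_Z(F,G)\|_{p/2}\le\sum_l\|\Delta_lF\|_p\|\Delta_lG\|_p.\tag{6}$$

Say that $F$ has *$p$-influences* $a$ if $\|\Delta_lF\|_p\le\sum_ka_k\langle k-l\rangle^{-\gamma}$ for all $l$. By (5), a local statistic with weights $a$ has $p$-influences $Ca$ for $p<5$. For $\kappa>2$ we have $\sum_l\langle k-l\rangle^{-\kappa}\langle k'-l\rangle^{-\kappa}\le C\langle k-k'\rangle^{-\kappa}$. Hence, if $F$ and $G$ have $p$-influences $a$ and $a'$,
$$\|F-\mathbb E_ZF\|_p^2\le C\sum_ka_k^2,\qquad\mathbb E|\operatorname{Cov}_Z(F,G)|\le C[a,a'].\tag{7}$$
For pieces $P,P'$ of $Q_k,Q_{k'}$, define $c_{PP'}(z)=\operatorname{Cov}(\chi_P(Y+z),\chi_{P'}(Y+z))$. By (5) and (6) with $p=4$,
$$\|c_{PP'}(Z)\|_2\le C\langle k-k'\rangle^{-\kappa}\qquad\text{for any }\kappa>0.\tag{8}$$

**Dependence through $Z$** Let $F$ be a locally Lipschitz function of polynomial growth on $C^3(D)$, where $D$ is a large square. Say that $F$ has *slopes* $(L_k)$ if, for all $z$ and $h$,
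$$\limsup_{s\to0}\frac{|F(z+sh)-F(z)|}{|s|}\le\sum_kL_k(z)\sup_{Q_k}|h|.$$
Here the $L_k$ are finitely many nonnegative continuous functions of polynomial growth. Slopes obey the usual product and chain rules.

**Lemma A.5.** *If $F$ and $G$ have slopes $(L_k)$ and $(L'_k)$, and $p,p'\in(1,\infty)$ are conjugate exponents, then*
$$|\operatorname{Cov}(F(Z),G(Z))|\le C\sum_{k,k'}\|L_k(Z)\|_p\,\|L'_{k'}(Z)\|_{p'}\,\langle k-k'\rangle^{-\gamma}.\tag{9}$$

*Proof.* We may assume that $F$ and $G$ are real. Expand $Z=\sum_i\theta_ih_i$, with deterministic functions $h_i$ and independent standard Gaussian variables $\theta_i$. The partial sums $Z_n$ converge in $C^3(D)$, almost surely and in every $L^p$. Their covariances $r_n$ converge uniformly on $D\times D$.

Write $F_n(\theta)=F(Z_n)$ and $G_n(\theta)=G(Z_n)$. The Gaussian covariance identity (see Houdré and Pérez-Abreu, 1995) states that
$$\operatorname{Cov}(F_n,G_n)=\int_0^1\mathbb E\big[\nabla F_n(\theta)\cdot\nabla G_n(\theta^s)\big]ds,\qquad\theta^s=s\theta+\sqrt{1-s^2}\,\theta',$$
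where $\theta'$ is an independent copy of $\theta$.

At points of differentiability, $|\nabla F_n\cdot v|\le\sum_kL_k\sup_{Q_k}|\sum_iv_ih_i|$ for every $v$. Take $v=\nabla G_n(\theta^s)$. The same bound for $G_n$, in the direction $(h_i(t))_{i\le n}$, gives
$$\Big|\sum_iv_ih_i(t)\Big|\le\sum_{k'}L'_{k'}\sup_{t'\in Q_{k'}}|r_n(t,t')|.$$
Apply Hölder's inequality, let $n\to\infty$ and use Lemma A.1(ii). ∎

**Lemma A.6.** *For pieces $P$ of $Q_k$ and $P'$ of $Q_{k'}$,*
$$|\mathbb E\chi_P(Y+z)-\mathbb E\chi_P(Y+z')|\le C\big(\Lambda_k(z)+\Lambda_k(z')\big)\sup_{Q_k}|z-z'|.\tag{10}$$
*Moreover $c_{PP'}$ has slopes $C(\Lambda_k+\Lambda_{k'})^2$ at $k$ and $k'$, and zero elsewhere.*

*Proof.* Inequality (10) follows from Lemmas A.2 and A.3.

For the second claim let $x=Y+z$, $y=Y+z'$, $\varepsilon=\sup_{Q_k\cup Q_{k'}}|z-z'|$ and $\mathsf n=\mathsf n_P+\mathsf n_{P'}$. Suppose that $\mathsf n(y,\varepsilon)\le\mathsf n(x,\varepsilon)$. By Lemma A.2, both $\chi_P$ and $\chi_{P'}$ change by at most $4\mathsf n(x,\varepsilon)$ between $x$ and $y$. So all four values are bounded by $5\mathsf n(x,\infty)$. Treating the other case symmetrically,
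$$|\chi_P(x)\chi_{P'}(x)-\chi_P(y)\chi_{P'}(y)|\le C\big(\mathsf n(x,\varepsilon)\mathsf n(x,\infty)+\mathsf n(y,\varepsilon)\mathsf n(y,\infty)\big).\tag{11}$$
Lemma A.3 bounds the expectation of (11). The product of the means is handled by (10) and $|\mathbb E\chi_P(Y+z)|\le C\Lambda_k(z)$. ∎

**Consequences for local statistics** Let $S$ be a local statistic with weights $a$. Decompose it as
$$S-\mathbb ES=\eta+\zeta,\qquad\eta=S-\mathbb E_ZS,\qquad\zeta=\mathbb E_ZS-\mathbb ES.$$
By (10), $\zeta$ has slopes $Ca_k\Lambda_k$. Applying (9) with exponents $6$ and $6/5$ gives
$$\mathbb E\zeta^6=\operatorname{Cov}(\zeta,\zeta^5)\le C[a,a]\,\|\zeta\|_6^4 .$$
Together with (7), this proves
$$\|\eta\|_p^2+\|\zeta\|_6^2\le C\sum_ka_k^2,\qquad 2\le p<5.\tag{12}$$
For a second local statistic $S'$ with weights $a'$, (7) and (9) give
$$|\operatorname{Cov}(S,S')|\le|\operatorname{Cov}(\eta,\eta')|+|\operatorname{Cov}(\zeta,\zeta')|\le C[a,a'].\tag{13}$$

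### A.4 Proofs of Propositions 2.1 and 2.2(i)

Proposition 2.2(i) is (12) with weights $C\mathbf 1_{\mathcal K(V)}$.

**Convergence of the covariance** By (13), $\|\operatorname{Cov}(\xi_0,\xi_k)\|\le C\langle k\rangle^{-\gamma}$. Let $V=bT$, $n_i=\lfloor bt_i\rfloor$ and $V'=[0,n_1]\times[0,n_2]$. By additivity,
$$|V'|\operatorname{Cov}(\widetilde C_{V'})=\sum_k\Big(1-\frac{|k_1|}{n_1}\Big)_+\Big(1-\frac{|k_2|}{n_2}\Big)_+\operatorname{Cov}(\xi_0,\xi_k).$$
This differs from $\Sigma$ by at most $C\sum_k\min(1,\|k\|/b)\langle k\rangle^{-\gamma}\le C\beta(b)$.

Both $|V|\widehat C_V$ and $|V|\widetilde C_V$ differ from $|V'|\widetilde C_{V'}$ by local statistics with bounded weights of sum $O(b)$. By (13), their covariance matrices differ by $O(b)$. Dividing by $b^2=|V'|+O(b)$ gives the stated bounds.

The argument applies separately to the parts $\eta$ and $\zeta$ of $\widehat S_0$ or $\widetilde S_0$. As $b\to\infty$, their covariance matrices therefore converge to limits $\Sigma_\eta$ and $\Sigma_\zeta$, with $\Sigma_\eta+\Sigma_\zeta=\Sigma$. Comparing means in the same way gives $\mathbb E\xi_0=C^*$.

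**Positivity** Fix $\theta\in\mathbb R^{3J}\setminus\{0\}$ and let $V=[0,n]^2$, with $n$ an integer. Define $S^\circ$ from $\theta\cdot\mathcal L(V)$ by two replacements. Replace $\mathcal L_1$ by half the length of the level curve in $V$. Replace $\mathcal L_0$ by the number of interior extrema above the level minus the number of interior saddles above it.

By Morse's formula (Adler and Taylor, 2007, Chapter 9), $\theta\cdot\mathcal L(V)-S^\circ$ consists of bounded corner terms and four sums along the sides. Each sum has $n$ stationary terms, which are square integrable by Lemma A.3. These sequences are ergodic because $r$ tends to $0$. By the mean ergodic theorem the difference has variance $o(n^2)$. Therefore
$$\theta^\top\Sigma\theta=\lim_{n\to\infty}n^{-2}\operatorname{Var}S^\circ.$$

For $h\in C^3$, the Rice formulas give
$$\mathbb ES^\circ(X+h)=\int_V\Psi\big(h(t),\nabla h(t),\nabla^2h(t)\big)\,dt.\tag{14}$$
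The function $\Psi$ is smooth, being the convolution of a tempered measure with the Gaussian density of the 2-jet. Moreover,
$$\Psi_0(y):=\Psi(y,0,0)=\sum_{\ell,i}\theta_{\ell,i}\,C_\ell^*(X,u_i-y).$$
By (1), $\Psi_0$ is bounded and analytic. Its derivative is $\sum_ip_i(y)e^{-(u_i-y)^2/(2\sigma^2)}$, where the polynomials $p_i$ are not all zero. Since the levels are distinct, $\Psi_0$ is not constant. Being bounded, it is not affine, so $\Psi_0^{(m)}(0)\ne0$ for some $m\ge2$.

By the Cameron-Martin formula, the $m$-th chaos kernel of $S^\circ$ is $1/m!$ times the $m$-th derivative of (14) at $h=0$ (Stroock's formula). Hence
$$\operatorname{Var}S^\circ\ge\frac1{m!}\int|\Pi(\omega)|^2\,\big|\widehat{\mathbf 1_V}(\omega_1+\dots+\omega_m)\big|^2\prod_{i=1}^mf(\omega_i)\,d\omega.$$
Here $\Pi(\omega)$ is $D^m\Psi(0)$ applied to the 2-jets at $0$ of the functions $t\mapsto e^{\mathrm i\omega_i\cdot t}$. It is a polynomial with $\Pi(0)=\Psi_0^{(m)}(0)\ne0$. So it is nonzero on a dense subset of the subspace $H=\{\sum_i\omega_i=0\}$.

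The open subset of $H$ where $\prod_if(\omega_i)>0$ is nonempty: take $m$ equally spaced points on a circle where $f>0$. Thus $|\Pi|^2\prod_if(\omega_i)$ is bounded below by a positive number near some point of $H$. For every $\varepsilon>0$, we have $n^{-2}\int_{\|v\|<\varepsilon}|\widehat{\mathbf 1_V}(v)|^2dv\to(2\pi)^2$. Changing variables to $(\omega_1,\dots,\omega_{m-1},\sum_i\omega_i)$ gives $\theta^\top\Sigma\theta>0$. ∎

### A.5 Proofs of Propositions 3.1, 2.2(ii) and 3.2

Let $S_j$ be $\widehat S_j$ or $\widetilde S_j$, decomposed as $\eta_j+\zeta_j$. It has weights $a^j=Cb^{-1}\mathbf 1_{\mathcal K(V_j)}$. By (12),
$$\|S_j\|_{9/2}+\|\zeta_j\|_6\le C.\tag{15}$$
Each $k$ belongs to a bounded number of the sets $\mathcal K(V_j)$.

**Proof of Proposition 3.1** Let $a=\sum_{j\in I'}(a^j+a^{j+e})$. These weights are at most $C/b$ and are supported on $O(N^2)$ sites, so $\sum_ka_k^2\le CM^2$. The first bound follows from (12). The last bound follows from (13), since $\operatorname{dist}(V_0,V_e)\ge cb\|e\|$ for non-adjacent subwindows.

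For the second bound, fix a coordinate $s_j$ of $S_j$ and a coordinate $s_j'$ of $S_{j+e}$. Put $H=\sum_{j\in I'}s_js'_j$ and write
$$H=(H-\mathbb E_ZH)+H_1+H_2,\qquad H_1=\sum_{j\in I'}\mathbb E_Zs_j\,\mathbb E_Zs_j',\qquad H_2=\sum_{j\in I'}\operatorname{Cov}_Z(s_j,s'_j).$$

*Control of $H-\mathbb E_ZH$.* We have
$$\|\Delta_l(s_js_j')\|_2\le\|\Delta_ls_j\|_4\|s_j'\|_4+\|s_j\|_4\|\Delta_ls_j'\|_4.$$
So $H$ has 2-influences $Ca$, and (7) gives $\|H-\mathbb E_ZH\|_2\le CM$.

*Control of $H_1$.* It has slopes
$$L_k=C\Lambda_k\sum_{j\in I'}\big(a^j_k|\mathbb E_Zs_j'|+a_k^{j+e}|\mathbb E_Zs_j|\big).$$
By (15), $\|L_k(Z)\|_2\le Ca_k$. Hence (9) gives
$$\operatorname{Var}H_1\le CM^2.\tag{16}$$

*Control of $H_2$.* It is a mixture of the variables $c_{PP'}(Z)$, with mass at most $C/b^2$ on each pair of sites in the support of $a$. Let $P_i$ be a piece of $Q_{k_i}$, $1\le i\le4$. By Lemma A.6 and (9) on the one hand, and by (8) on the other, $|\operatorname{Cov}(c_{P_1P_2}(Z),c_{P_3P_4}(Z))|$ is bounded by both
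$$C\sum_{i\in\{1,2\},\,i'\in\{3,4\}}\langle k_i-k_{i'}\rangle^{-\gamma}\qquad\text{and}\qquad C\langle k_1-k_2\rangle^{-\kappa}\langle k_3-k_4\rangle^{-\kappa}.$$
Choose $2<\gamma'<\gamma$ and $\kappa=3/(1-\gamma'/\gamma)$. A weighted geometric mean of the two bounds is at most
$$C\langle k_1-k_2\rangle^{-3}\langle k_3-k_4\rangle^{-3}\sum_{i\in\{1,2\},\,i'\in\{3,4\}}\langle k_i-k_{i'}\rangle^{-\gamma'}.$$
Its sum over $k_2,k_3,k_4$ is bounded, and there are $O(N^2)$ choices of $k_1$. Therefore
$$\operatorname{Var}H_2\le CN^2/b^4=CM^2/b^2.\tag{17}$$
The three estimates together give $\operatorname{Var}H\le CM^2$. ∎

**Factorization of characteristic functions** Let $\varphi$ be a real polynomial of degree at most $2$ on $\mathbb R^{3J}$. Constants may now depend on $\varphi$, and sums and products over $j$ run over $I$. We claim that
$$\mathbb E\Big|\mathbb E_Z\exp\Big(\frac{\mathrm i}M\sum_j\big(\varphi(S_j)-\mathbb E_Z\varphi(S_j)\big)\Big)-\exp\Big(-\frac1{2M^2}\sum_j\operatorname{Var}_Z\varphi(S_j)\Big)\Big|\le C\big(\beta(b)+M^{-1/4}\big),\tag{18}$$
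$$\Big|\mathbb E\exp\Big(\frac{\mathrm i}M\sum_j\big(\varphi(\zeta_j)-\mathbb E\varphi(\zeta_j)\big)\Big)-\exp\Big(-\frac12\operatorname{Var}\varphi(\zeta_0)\Big)\Big|\le C\big(\beta(b)+M^{-1/4}\big).\tag{19}$$

First observe that
$$\sum_{j'\ne j}[a^j,a^{j'}]\le\frac C{b^2}\sum_{k\in\mathcal K(V_j)}\big(1+\operatorname{dist}(k,\partial V_j)\big)^{2-\gamma}\le C\beta(b).$$
Order $I$ and put $E_j=\exp(\mathrm i\varphi(S_j)/M)$. As above, $E_j$ has 2-influences $Ca^j/M$. Influences add under products of variables of modulus one. Telescoping and (7) give
$$\mathbb E\Big|\mathbb E_Z\prod_jE_j-\prod_j\mathbb E_ZE_j\Big|\le\sum_j\mathbb E\Big|\operatorname{Cov}_Z\Big(E_j,\prod_{j'>j}E_{j'}\Big)\Big|\le\frac C{M^2}\sum_j\sum_{j'>j}[a^j,a^{j'}]\le C\beta(b).$$

Every centered variable $U$ satisfies $|\mathbb Ee^{\mathrm iU}-e^{-\operatorname{Var}(U)/2}|\le C\,\mathbb E|U|^{9/4}$. Apply this conditionally on $Z$ to each variable $(\varphi(S_j)-\mathbb E_Z\varphi(S_j))/M$. By (15), the total expected error is $O(M^2M^{-9/4})$. This proves (18).

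The proof of (19) is the same, with (9) in place of (7). Indeed, $\varphi(\zeta_j)$ has slopes $Ca^j_k\Lambda_k(1+\|\zeta_j\|)$, whose $L^2$ norms are at most $Ca_k^j$.

**Proof of Proposition 2.2(ii)** Take $S_j=\widetilde S_j$, $M=\lfloor\sqrt N\rfloor$ and $\varphi(x)=\theta\cdot x$. The two parts of $N(\widetilde C_{T^{(N)}}-\mathbb E\widetilde C_{T^{(N)}})$ are
$$\eta^{(N)}=M^{-1}\sum_j\eta_j,\qquad\zeta^{(N)}=M^{-1}\sum_j\zeta_j.$$
By (17) and Section A.4, $M^{-2}\sum_j\operatorname{Var}_Z\varphi(S_j)\to\theta^\top\Sigma_\eta\theta$ in $L^2$. So (18) and (19) give
$$\mathbb E_Ze^{\mathrm i\theta\cdot\eta^{(N)}}\xrightarrow{L^1}e^{-\theta^\top\Sigma_\eta\theta/2}\quad\text{for all }\theta,\qquad\zeta^{(N)}\xrightarrow d\mathcal N(0,\Sigma_\zeta).\tag{20}$$
By (12), replacing $\widetilde C$ by $\widehat C$ changes each part by $O(N^{-1/2})$ in $L^2$. Thus (20) also holds for $\widehat C$. Since $\zeta^{(N)}$ is a function of $Z$, the sum of the two parts converges to $\mathcal N(0,\Sigma_\eta+\Sigma_\zeta)$. ∎

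**Proof of Proposition 3.2** Take $S_j=\widehat S_j$ and $\varphi(x)=x^\top Bx$. Then $\mathbb E_Z\varphi(S_j)=\varphi(\zeta_j)+\mathbb E_Z\varphi(\eta_j)$. By (17), the statistic under study equals
$$\frac1M\sum_j\big(\varphi(S_j)-\mathbb E_Z\varphi(S_j)\big)+\frac1M\sum_j\big(\varphi(\zeta_j)-\mathbb E\varphi(\zeta_j)\big)+O_{L^2}(1/b).\tag{21}$$

Let $G_\eta$ and $G_\zeta$ be independent centered Gaussian vectors with covariance matrices $\Sigma_\eta$ and $\Sigma_\zeta$. Apply (20) to the window $V_0=bT$. Together with (15), it gives $\operatorname{Var}\varphi(\zeta_0)\to\operatorname{Var}\varphi(G_\zeta)$. By (19), applied to all multiples of $\varphi$, the second sum in (21) converges to $\mathcal N(0,\operatorname{Var}\varphi(G_\zeta))$.

For the first sum we identify the conditional variance. For laws with a bounded moment of order $9/2$, the moments of order at most $4$ are uniformly approximated by difference quotients of the characteristic function at $0$. The variables $\mathbb E_Z\|\eta_0\|^{9/2}$ are bounded in $L^1$. So by (20), the conditional moments of $\eta_0$ of order at most $4$ converge in probability to those of $G_\eta$.

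Now $\operatorname{Var}_Z\varphi(S_0)$ is a polynomial in these moments and in the tight vector $\zeta_0$. Put
$$h(x)=\operatorname{Var}\varphi(x+G_\eta)=4x^\top B\Sigma_\eta Bx+2\operatorname{tr}[(B\Sigma_\eta)^2].$$
Then $\operatorname{Var}_Z\varphi(S_0)-h(\zeta_0)\to0$ in probability. This difference is bounded in $L^{9/8}$ by (15), so it tends to $0$ in $L^1$. By stationarity the same holds uniformly in $j$.

Since $h$ is a quadratic form plus a constant, (16) gives $M^{-2}\sum_jh(\zeta_j)\to\mathbb Eh(G_\zeta)$ in $L^2$. Hence
$$M^{-2}\sum_j\operatorname{Var}_Z\varphi(S_j)\xrightarrow{L^1}\mathbb Eh(G_\zeta).$$
By (18), the conditional characteristic function of the first sum in (21) converges in $L^1$ to that of $\mathcal N(0,\mathbb Eh(G_\zeta))$. The second sum is a function of $Z$. Therefore (21) is asymptotically normal, with variance
$$\mathbb Eh(G_\zeta)+\operatorname{Var}\varphi(G_\zeta)=\operatorname{Var}\varphi(G_\eta+G_\zeta)=2\operatorname{tr}[(B\Sigma)^2].\qquad∎$$

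### A.6 Proof of Theorem 3.2(ii)

We use Le Cam's two-point method, perturbing a field by a weak and slowly varying Gaussian field. A related perturbation is used for point processes by Mastrilli (2025).

**The two fields** Let $q_0\ge0$ be smooth, radial and supported in the unit disc, with $\int q_0^2=1$. Let $W_0$ be a white noise. Let $U$ be an independent centered stationary Gaussian field with covariance
$$r_U(t)=\varepsilon\,b^{-\gamma}e^{-\|t\|^2/b^2},\qquad b=N^{1/(\gamma-1)},\quad 0<\varepsilon\le1.$$
Put
$$X_0=u-2+q_0\star W_0,\qquad X_1=X_0+q_0\star U.$$
Since $r_U(t)\le C\langle t\rangle^{-\gamma}$ uniformly in $b\ge1$, both fields belong to $\mathcal G(\gamma,A)$ when $A$ is large enough.

**Their laws are close** Let $D$ be a rectangle, and let $\lambda_i$ be the eigenvalues of the covariance operator of $U$ on $L^2(D)$. Suppose that $\sum_i\lambda_i^2\le1/2$. Then the chi-square divergence of the law of $W_0+U$ on $D$ from that of $W_0$ is
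$$\prod_i(1-\lambda_i^2)^{-1/2}-1\le2\sum_i\lambda_i^2=2\iint_{D\times D}r_U(t-t')^2\,dt\,dt'.\tag{22}$$
Take for $D$ the rectangle $T^{(N)}$ enlarged by $1$ on each side. The right side is at most $C\varepsilon^2N^2b^{2-2\gamma}=C\varepsilon^2$. Fix $\varepsilon$ so small that the laws of $X_0$ and $X_1$ on $T^{(N)}$ are within $1/2$ in total variation.

**Their asymptotic variances are separated** Let $\xi_k$ now denote the coordinate $(\ell,u)$, and put $m_k=\mathbb E[\xi_k(X_1)\mid U]$.

If $\|k\|_\infty\ge3$, then $\xi_0(X_1)$ and $\xi_k(X_1)$ are independent given $U$. Their covariance is therefore $\operatorname{Cov}(m_0,m_k)$.

If $\|k\|_\infty\le2$, apply (22) on a fixed square, where the divergence is $O(b^{-2\gamma})$. By the Cauchy-Schwarz inequality and Lemma A.4, $\operatorname{Cov}(\xi_0,\xi_k)$ changes by $O(b^{-\gamma})$ between $X_0$ and $X_1$.

Next, averaging (10) over $Z$ gives, for any $X\in\mathcal G(\gamma,A)$,
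$$|\mathbb E\xi_k(X+h)-\mathbb E\xi_k(X+h')|\le C\big(\Lambda_k(h)+\Lambda_k(h')\big)\sup_{Q_k}|h-h'|.\tag{23}$$
With $X=X_0$, $h=q_0\star U$ and $h'=0$, this yields $\operatorname{Var}m_0=O(b^{-\gamma})$. Altogether,
$$\Sigma_{\ell,u}(X_1)-\Sigma_{\ell,u}(X_0)=\sum_k\operatorname{Cov}(m_0,m_k)+O(b^{-\gamma}).\tag{24}$$

To bound the series from below, keep $b$ fixed and put $U_n=\int_{[0,n]^2}U$. By the Cameron-Martin formula,
$$\operatorname{Cov}(m_k,U_n)=\frac d{ds}\Big|_{s=0}\mathbb E\xi_k(X_1+sh_n),\qquad h_n=q_0\star r_U\star\mathbf 1_{[0,n]^2}.$$
We have $0\le h_n\le h_\infty:=\int q_0\int r_U$. Moreover $h_n(t)\to h_\infty$ uniformly as the distance from $t$ to the complement of $[0,n]^2$ grows. In the constant direction $h_\infty$, the derivative equals $-h_\infty\partial_uC_\ell^*(X_1,u)$. By (23),
$$\frac1{n^2}\sum_{k\in\{0,\dots,n-1\}^2}\operatorname{Cov}(m_k,U_n)\longrightarrow-h_\infty\,\partial_uC_\ell^*(X_1,u).$$
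Also $n^{-2}\operatorname{Var}U_n\to\int r_U=\pi\varepsilon b^{2-\gamma}$. The Cauchy-Schwarz inequality now gives
$$\sum_k\operatorname{Cov}(m_0,m_k)=\lim_{n\to\infty}\frac1{n^2}\operatorname{Var}\sum_{k\in\{0,\dots,n-1\}^2}m_k\ \ge\ \Big(\partial_uC^*_\ell(X_1,u)\int q_0\Big)^2\pi\varepsilon\,b^{2-\gamma}.$$

As $N\to\infty$, $\partial_uC_\ell^*(X_1,u)\to\partial_uC_\ell^*(X_0,u)$. By (1) this limit is nonzero for each $\ell$, because $s_u=2$ for $X_0$. So the difference (24) is at least $cb^{2-\gamma}$ for large $N$.

**Conclusion** Since the total variation distance is at most $1/2$, every estimator satisfies
$$\mathbb E_{X_0}|\widehat v-\Sigma_{\ell,u}(X_0)|+\mathbb E_{X_1}|\widehat v-\Sigma_{\ell,u}(X_1)|\ge\tfrac12\,c\,b^{2-\gamma}=\tfrac12\,c\,N^{-(\gamma-2)/(\gamma-1)}.\qquad∎$$
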